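# A Short Convergence Proof for Distributed PCA by Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence guarantees for CEDRE, the distributed eigenvector algorithm of Huang and Pan (2020), with random selection of the local output. The proof rests on an exact factorization of the error in a local search direction. It needs no Lyapunov function or comparison geometry, and it treats full and mini-batch gradients together. For bounded data with local covariance matrices close to the global one, we obtain their bound on the squared gradient norm from every starting point, with the constant 12 in the step-size condition reduced to 2. We recover their linear rate under the gradient domination that their proof uses. For full local gradients, we show that this property holds throughout the run if the initial objective error is at most 3/8 of the eigengap.

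## 1. Introduction

Principal component analysis (PCA) begins with the leading eigenvector of a covariance matrix. When the data are spread over many machines, every product with this matrix requires communication. CEDRE (Huang & Pan, 2020) saves communication by letting each machine take many corrected gradient steps on the unit sphere between exchanges.

Its main guarantee has two parts, which we quote in the form proved in the supplementary material of that paper. The first bounds the expected squared gradient norm, for full and for mini-batch local gradients (their Theorems 1 and 2). The second derives linear convergence of a restarted scheme from gradient domination (their Theorem 3). The original proof combines a Lyapunov function, a recursively defined sequence of coefficients and a comparison inequality for geodesic triangles. Mini-batches require a further calculation.

We show that this machinery is unnecessary. Let $u$ be the last shared point, $w$ the current local iterate, and $E$ the difference between the local and global covariance matrices. The local search direction differs from the true gradient by exactly

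$$(I-ww^\top)\big(E-(u^\top Eu)I\big)(u-w).$$

The error is therefore controlled by an ordinary Euclidean distance, everywhere on the sphere. A summation familiar from variance reduction (see Han & Gao, 2020) then finishes the argument. This has three consequences.

- One argument proves the gradient bound for both kinds of local gradient, from any starting point and under a weaker step-size condition (Theorem 1).
- The linear rate follows whenever the restart points are gradient dominated. With full local gradients, an initial objective error of at most 3/8 of the eigengap guarantees this (Theorem 2).
- With full local gradients, the same initialization and the original step-size condition, restarts are unnecessary (Theorem 3).

The proof of Theorem 1 consists of Appendices A.1, A.3 and A.4. No lemma of Huang and Pan is assumed. We do not treat their two alternative aggregation rules.

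## 2. Preliminaries

There are $K$ machines, and machine $k$ holds $x_1^k,\dots,x_n^k\in\mathbb R^d$, where $d\ge2$. Put

$$A_k=\frac1n\sum_{i=1}^n x_i^k(x_i^k)^\top,\qquad A=\frac1K\sum_{k=1}^KA_k .$$

Let $\lambda>0$ be the largest eigenvalue of $A$, let $v$ be a corresponding unit eigenvector, and let $\delta$ be the gap between the two largest eigenvalues. The task is to minimize $F(w)=-\frac12w^\top Aw$ over the unit sphere $\mathcal M$. We write $\Delta(w)=F(w)-F(v)$. Norms are Euclidean for vectors and spectral for matrices.

Let $P_w=I-ww^\top$. The Riemannian gradient is $\nabla F(w)=-P_wAw$. For $\xi\perp w$, the retraction is

$$R_w(\xi)=\cos(\|\xi\|)\,w+\frac{\sin\|\xi\|}{\|\xi\|}\,\xi,\qquad R_w(0)=w.$$

We use two known facts about $F$, and include their short proofs in Appendix A.

**Lemma 1.** *For $w\in\mathcal M$ and $\xi\perp w$,*

$$\|R_w(\xi)-w\|\le\|\xi\|,\qquad F(R_w(\xi))\le F(w)+\langle\nabla F(w),\xi\rangle+\frac\lambda2\|\xi\|^2 .$$

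**Lemma 2.** *Suppose $\delta>0$. For every $w\in\mathcal M$,*

$$\|\nabla F(w)\|^2\ge2\delta\,(v^\top w)^2\,\Delta(w),\qquad (v^\top w)^2\ge1-\frac{2\Delta(w)}\delta .$$

For $\delta>0$, define the set of gradient-dominated points

$$\mathcal G=\Big\{w\in\mathcal M:\ \Delta(w)\le\tfrac2\delta\|\nabla F(w)\|^2\Big\}.$$

Lemma 2 gives

$$\Delta(w)\le\tfrac38\delta\quad\Longrightarrow\quad(v^\top w)^2\ge\tfrac14\quad\Longrightarrow\quad w\in\mathcal G. \tag{1}$$

## 3. The CEDRE Algorithm

The parameters are a step size $\eta>0$, a number $m$ of local steps and a number $S$ of epochs.

**Algorithm 1** (Huang & Pan, 2020, option I). Start from $\tilde w_0\in\mathcal M$. For $s=0,\dots,S-1$:

1. Share $u=\tilde w_s$ and the global gradient $\nabla F(u)$ with all machines.
2. On each machine $k$, set $w_0=u$. For $t=0,\dots,m-1$, compute
$$g_t=-P_{w_t}C_tw_t+P_{w_t}P_u(C_t-A)u,\qquad w_{t+1}=R_{w_t}(-\eta g_t). \tag{2}$$
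Denote these iterates by $w_t^{s,k}$.
3. Set $\tilde w_{s+1}=w_m^{s,k}$ for a uniformly random $k$.

Output a point $w_a$ chosen uniformly from the $w_t^{s,k}$ with $0\le s<S$, $1\le k\le K$ and $0\le t<m$.

With **full local gradients**, $C_t=A_k$. With **mini-batches**, $C_t$ is the average of $xx^\top$ over a fresh uniform sample of $B$ points of machine $k$, drawn with or without replacement. Equation (2) is the CEDRE update with its gradients and its vector transport $P_{w_t}$ written out. It involves $A$ only through $P_uAu=-\nabla F(u)$.

**Algorithm 2** (restarts). Start from $\hat w_0\in\mathcal M$. For $r=0,\dots,R-1$, let $\hat w_{r+1}$ be the output of Algorithm 1 started at $\hat w_r$.

## 4. Theoretical Analysis

We fix the data and assume throughout that

$$\|x_i^k\|^2\le b,\qquad\|A_k-A\|\le\alpha b\qquad\text{for all }i,k. \tag{3}$$

Expectations refer to the randomness of the algorithm. Set

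$$\sigma^2=\begin{cases}\alpha^2b^2&\text{for full local gradients,}\\(\alpha^2+1/B)\,b^2&\text{for mini-batches.}\end{cases}$$

Section 4.3 verifies the second part of (3) for i.i.d. data.

### 4.1. Convergence of the Gradient

The following lemma is the only place where the form of the search direction matters.

**Lemma 3.** *In any local run, let $E_t=C_t-A$ and $e_t=g_t-\nabla F(w_t)$. Then*

$$e_t=P_{w_t}\big(E_t-(u^\top E_tu)I\big)(u-w_t). \tag{4}$$

*Under (3), conditionally on the history before step $t$, we have $\mathbb E\|e_t\|^2\le4\sigma^2\|u-w_t\|^2$.*

**Theorem 1.** *Assume (3), and let $\eta=\rho/\lambda$, where $\rho>0$ satisfies*

$$\rho+\frac{2\sigma^2\rho^2m^2}{\lambda^2}\le1. \tag{5}$$

*For every $\tilde w_0\in\mathcal M$, the output of Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(w_a)\|^2\le\frac{2\lambda}{\rho mS}\,\Delta(\tilde w_0).$$

*Moreover, every iterate satisfies $\mathbb EF(w_t^{s,k})\le F(\tilde w_0)$. With full local gradients, this last inequality holds without the expectation.*

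Theorems 1 and 2 of Huang and Pan give the same gradient bound with 12 in place of 2 in (5). Every parameter choice they allow is therefore covered.

### 4.2. Linear Convergence

**Theorem 2.** *Assume (3), (5) and $\delta>0$. Let $\Omega_R$ be the event that the points $\hat w_1,\dots,\hat w_R$ of Algorithm 2 all lie in $\mathcal G$. Then*

$$\mathbb E\big[\Delta(\hat w_R)\,\mathbf 1_{\Omega_R}\big]\le\Big(\frac{4\lambda}{\rho\delta mS}\Big)^R\Delta(\hat w_0). \tag{6}$$

*The indicator can be dropped in either of the following cases:*

*(a) the restart points lie in $\mathcal G$ almost surely;*

*(b) full local gradients are used and $\Delta(\hat w_0)\le3\delta/8$.*

*For either kind of local gradient, $\Pr(\Omega_R)\ge1-8\Delta(\hat w_0)/(3\delta)$.*

Case (a) is Theorem 3 of Huang and Pan, whose proof applies the inequality defining $\mathcal G$ at each restart point (their equation (26)). Case (b) replaces this property of the trajectory by a condition on the starting point.

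Some such condition is necessary. If the algorithm starts at an eigenvector for the second eigenvalue, then (4) shows inductively that every $g_t$ is zero. The objective error then remains $\delta/2$ forever.

To count communication, suppose $\sigma>0$ and take

$$m\ge\lambda/\sigma,\qquad\eta=\frac1{2\sigma m},\qquad S=\lceil16\sigma/\delta\rceil .$$

Then (5) holds and the factor in (6) is at most $1/2$. In cases (a) and (b), the expected error falls by a factor $\epsilon\le 1/2$ within $O\big((1+\sigma/\delta)\log(1/\epsilon)\big)$ communication rounds.

### 4.3. Random Data and Convergence without Restarts

**Lemma 4.** *If all $nK$ data points are i.i.d. and $\|x\|^2\le b$ almost surely, then for each $k$ and each $\alpha>0$,*

$$\Pr\big(\|A_k-A\|>\alpha b\big)\le2d\,e^{-n\alpha^2/8}.$$

By a union bound, (3) holds with probability at least $1-p$ for $\alpha^2=8\log(2dK/p)/n$. For the value $\alpha^2=32\log(d/p)/n$ used by Huang and Pan, the failure probability per machine is at most $2p^4/d^3\le p$, which recovers their estimate.

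Finally, the slack between the constants 2 and 12 can be used to remove the restarts.

**Theorem 3.** *Assume (3), $\delta>0$ and $\Delta(\tilde w_0)\le3\delta/8$. Run Algorithm 1 with full local gradients and $\eta=\rho/\lambda$, where $\rho+12\sigma^2\rho^2m^2/\lambda^2\le1$. Whichever machines are selected,*

$$\Delta(\tilde w_S)\le\theta^S\Delta(\tilde w_0),\qquad\theta=\max\Big\{\frac16,\Big(1-\frac{\rho\delta}{4\lambda}\Big)^m\Big\}.$$

## 5. Related Work

**The original analysis.** Huang and Pan (2020) adapt the Lyapunov argument of Reddi et al. (2016) and Zhang et al. (2016), which on a manifold relies on the triangle comparison of Zhang and Sra (2016). We keep their smoothness constant, their use of polarization for a biased direction, and the standard restart argument. Their error estimate starts from an expression equivalent to the left side of (4). It bounds two terms separately in geodesic distance, by a step that needs $u^\top w\ge0$. The substitution $P_wu=P_w(u-w)$ merges these terms and removes the restriction.

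**Analyses without a Lyapunov function.** The closest simplification we know is Han and Gao's (2020) analysis of Riemannian SVRG. Their Lemma 1 bounds the gradient error by the sum of the preceding squared step lengths, and this already avoids triangle comparison. Related Euclidean arguments appear in Nguyen et al. (2017) and Ge et al. (2019). The summation in Appendix A.4 is this known device, and we claim no novelty for it.

Han and Gao's theorem does not cover CEDRE. It assumes an isometric transport, mini-batches drawn from the whole data set, and iterates confined to a totally retractive and totally normal neighborhood. Their argument also compares vector transport with parallel transport, and retraction length with geodesic distance. CEDRE has a non-isometric transport and biased directions. Identity (4) makes both comparisons and the neighborhood unnecessary, and it produces the small constant $\alpha b$ directly.

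**Gradient domination.** Local gradient domination for the eigenvector problem appears in Zhang et al. (2016) and Alimisis et al. (2021). The first inequality of Lemma 2 is the one-vector case of Proposition 1 of Wang et al. (2026), who also prove basin invariance for a different, asynchronous algorithm. Our proof of Lemma 2 uses the operator inequality behind Temple's (1928) eigenvalue bound.

**Similarity between machines.** The idea that similar local objectives reduce communication underlies DANE (Shamir et al., 2014) and the distributed PCA method of Garber et al. (2017). Jiang et al. (2024) study drift correction with randomized aggregation for nonconvex Euclidean problems.

## 6. Conclusion

The gradient bound for CEDRE follows from a second-derivative bound on great circles, an exact formula for the error of the search direction, and Cauchy–Schwarz. With full local gradients, the same calculation keeps every iterate in the initial sublevel set. From a sufficiently good start, this supplies the gradient domination needed for linear convergence.

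## A. Proof for Sections 2, 4.1 and 4.2

### A.1. Proof for Lemma 1

*Proof.* The curve $\gamma(\tau)=R_w(\tau\xi)$ has constant speed $\|\xi\|$, which gives the first inequality. It also satisfies $\gamma''=-\|\xi\|^2\gamma$. Since $0\preceq A\preceq\lambda I$,

$$(F\circ\gamma)''=\|\xi\|^2\,\gamma^\top A\gamma-\gamma'^\top A\gamma'\le\lambda\|\xi\|^2 .$$

As $(F\circ\gamma)'(0)=\langle\nabla F(w),\xi\rangle$, Taylor's theorem gives the second inequality. □

### A.2. Proof for Lemma 2

*Proof.* Let $H=\lambda I-A$ and $c=(v^\top w)^2$. Then $Hv=0$, and all other eigenvalues of $H$ are at least $\delta$. Hence $2\Delta(w)=w^\top Hw\ge\delta(1-c)$, which is the second inequality.

Since $Hw\perp v$, we have $w^\top Hw=(P_vw)^\top Hw\le\sqrt{1-c}\,\|Hw\|$. Using $\nabla F(w)=P_wHw$ and $H^2\succeq\delta H$, we obtain

$$\|\nabla F(w)\|^2=\|Hw\|^2-(w^\top Hw)^2\ge c\|Hw\|^2\ge2c\,\delta\,\Delta(w).\qquad\square$$

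### A.3. Proof for Lemma 3

*Proof.* Drop the index $t$. By (2),

$$e=P_w(P_uEu-Ew)=P_w\big(E(u-w)-(u^\top Eu)\,u\big).$$

Since $P_ww=0$, the last $u$ may be replaced by $u-w$. This proves (4), and hence

$$\|e\|^2\le2\|E(u-w)\|^2+2\|Eu\|^2\|u-w\|^2 .$$

It remains to check that $\mathbb E\|Ez\|^2\le\sigma^2\|z\|^2$ for every $z$ determined by the past. For full gradients this is (3). For mini-batches, $Cz$ averages $B$ sampled vectors of norm at most $b\|z\|$, with mean $A_kz$. Its variance is at most $b^2\|z\|^2/B$, so

$$\mathbb E\|Ez\|^2\le\|(A_k-A)z\|^2+b^2\|z\|^2/B\le\sigma^2\|z\|^2.\qquad\square$$

### A.4. Proof for Theorem 1

*Proof.* Fix an epoch and a machine, and condition on the history up to the start $u$ of the epoch. Apply Lemma 1 with $\xi=-\eta g_t$, and use $2\langle\nabla F(w_t),g_t\rangle=\|\nabla F(w_t)\|^2+\|g_t\|^2-\|e_t\|^2$. This gives

$$F(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2+\frac\eta2\Big(\|e_t\|^2-(1-\rho)\|g_t\|^2\Big). \tag{7}$$

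Fix $1\le j\le m$ and put $\Gamma=\sum_{t<j}\mathbb E\|g_t\|^2$. Step $t$ moves the iterate by at most $\eta\|g_t\|$, so Cauchy–Schwarz gives $\mathbb E\|w_t-u\|^2\le t\eta^2\Gamma$ for $t\le j$. By Lemma 3 and (5),

$$\sum_{t<j}\mathbb E\|e_t\|^2\le2\sigma^2\eta^2m^2\,\Gamma\le(1-\rho)\Gamma . \tag{8}$$

The last terms in (7) therefore have a nonpositive expected sum, and

$$\frac\eta2\sum_{t<j}\mathbb E\|\nabla F(w_t)\|^2\le F(u)-\mathbb EF(w_j). \tag{9}$$

Take $j=m$, average over the machines and sum over the epochs. Since $\tilde w_{s+1}$ is a uniformly chosen local endpoint, the right side telescopes:

$$\frac{\eta mS}2\,\mathbb E\|\nabla F(w_a)\|^2\le F(\tilde w_0)-\mathbb EF(\tilde w_S)\le\Delta(\tilde w_0).$$

This is the gradient bound.

Inequality (9) also gives $\mathbb EF(w_j)\le F(u)$ for every $j$, and the remaining claims follow by induction on $s$. With full gradients, the local run is determined by $u$, so no expectation is needed. □

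### A.5. Proof for Theorem 2

*Proof.* Let $\Omega_0$ be the sure event. We have $\Omega_{r+1}\subseteq\Omega_r$, and $\hat w_{r+1}\in\mathcal G$ on $\Omega_{r+1}$. Theorem 1, applied conditionally on $\hat w_0,\dots,\hat w_r$, gives

$$\mathbb E\big[\Delta(\hat w_{r+1})\mathbf 1_{\Omega_{r+1}}\big]\le\frac2\delta\,\mathbb E\big[\|\nabla F(\hat w_{r+1})\|^2\mathbf 1_{\Omega_r}\big]\le\frac{4\lambda}{\rho\delta mS}\,\mathbb E\big[\Delta(\hat w_r)\mathbf 1_{\Omega_r}\big].$$

Iterating proves (6), and (a) is immediate. In case (b), Theorem 1 keeps every iterate in $\{\Delta\le3\delta/8\}$, which lies in $\mathcal G$ by (1).

For either kind of gradient, Theorem 1 shows that $\Delta(\hat w_r)$ is a nonnegative supermartingale. The maximal inequality for such processes gives $\Pr\big(\max_r\Delta(\hat w_r)\ge a\big)\le\Delta(\hat w_0)/a$ for $a>0$. Take $a=3\delta/8$ and apply (1). □

## B. Proof for Section 4.3

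### B.1. Proof for Lemma 4

*Proof.* We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) in the following form. If $X_i$ are independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le a_i$ almost surely, then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|>\tau\Big)\le2d\exp\Big(-\frac{\tau^2}{8\sum_ia_i^2}\Big).$$

List the $N=nK$ points as $x_1,\dots,x_N$, and let $\Sigma=\mathbb E[xx^\top]$. Put $c_i=1/n-1/N$ for the points of machine $k$, and $c_i=-1/N$ for the others. Then $\sum_ic_i=0$, so

$$A_k-A=\sum_ic_i\,(x_ix_i^\top-\Sigma).$$

Both $x_ix_i^\top$ and $\Sigma$ lie between $0$ and $bI$, so we may take $a_i=|c_i|b$. Since $\sum_ic_i^2=1/n-1/N\le1/n$, the choice $\tau=\alpha b$ proves the lemma. □

### B.2. Proof for Theorem 3

*Proof.* By Theorem 1 and (1), every iterate lies in $\mathcal G$. Put $\beta=\theta^{1/m}$, so that $1-\eta\delta/4\le\beta\le1$. In any local run, (7) gives

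$$\Delta(w_{t+1})\le\beta\,\Delta(w_t)+\frac\eta2\Big(\|e_t\|^2-(1-\rho)\|g_t\|^2\Big).$$

Unroll this recursion over the $m$ steps. The resulting weights $\beta^{m-1-t}$ lie in $[1/6,1]$. The first inequality of (8), with $j=m$, therefore yields

$$\Delta(w_m)\le\theta\,\Delta(u)+\frac\eta2\Big(2\sigma^2\eta^2m^2-\frac{1-\rho}6\Big)\Gamma\le\theta\,\Delta(u).$$

This holds on every machine, and induction on the epoch completes the proof. □
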